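# Training Without the Graph Is Feature Dropout: When and Why PMLPs Match GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A propagational MLP (PMLP) is trained on isolated nodes and uses message passing only at test time. Yang et al. (2023) found that it usually matches, and sometimes beats, a graph neural network (GNN) trained end to end. They left open when and why. We answer this for node features that are independent given the labels, through an equivalence valid for every graph, every joint law of the labels and every depth. Under a regularity condition on the features, optimally propagating the outputs of an MLP with excess loss $\varepsilon$ is at least as good as the best GNN with the features of a random $O(\varepsilon)$ fraction of nodes hidden. For two classes the comparison is two-sided.

One number, the slope $S$ of the best GNN's loss under feature dropout, then governs the comparison. In linearized networks with many parameters, PMLP needs $\Theta(S)$ times as many labels as end-to-end training. For a receptive field of $N$ nodes, the largest possible slope is $\Theta(\sqrt N)$, and the worst-case gap is $\Theta(\min\{1,\varepsilon\sqrt N\})$ for every calibrated MLP. In the symmetric sparse block model, the slope is bounded uniformly in depth and degree. It can also be exponentially small, and then PMLP is exponentially more label-efficient than its GNN counterpart.

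## 1 Introduction

A *Graph Neural Network* (GNN) combines an encoder for the features of one node with *message passing*, which pools evidence across nodes. Normally both are present in training. Yang et al. (2023) trained the encoder alone, as a *Multi-Layer Perceptron* (MLP), and added message passing afterwards. The resulting *Propagational MLP* (PMLP) was far more accurate than the MLP and about as accurate as the GNN. Their analysis bounds how quickly these models become linear away from the training data. It does not compare test losses, and they list the closeness of PMLP and GNN as an open problem.

The difficulty is the accumulation of errors. If features are independent given the labels, a perfect MLP outputs a sufficient statistic and nothing is lost. But a trained MLP has some excess loss $\varepsilon>0$, and one prediction pools $N$ of its outputs. The chain rule bounds the damage by $O(N\varepsilon)$, which is vacuous at modest depth. We determine the actual damage.

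### 1.1 Theoretical Results and Implications

Let $R(\delta)$ be the cross-entropy of the best possible GNN when each node's features are hidden independently with probability $\delta$. We call $R$ the *dropout curve*.

**∘ Result 1: An imperfect MLP acts as feature dropout.** Take two classes whose likelihood ratio lies in $[1/\rho,\rho]$, and let $I_0$ be the information that a node's features carry about its own label. For a calibrated MLP, Theorem 2 gives

$$R\big(\rho^{-4}\varepsilon/I_0\big)\ \le\ \text{loss of PMLP}\ \le\ R\big(\rho^{4}\varepsilon/I_0\big).$$

The two rates do not depend on the graph, the label law or the depth. *Thus PMLP is close to the best GNN exactly when that GNN tolerates the loss of a few nodes' features.* The upper bound extends to any number of classes.

**∘ Result 2: One slope decides which training method uses labels better.** Let $S=R'(0)$. With the same architecture and number of labels, the asymptotic excess losses of PMLP and end-to-end training have ratio $\Theta(S)$, up to a term that vanishes as the number of parameters grows (Theorem 3).

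**∘ Result 3: Errors accumulate as $\sqrt N$ at worst, and often not at all.** The factor $N$ improves to $\sqrt N$, which is sharp for every MLP (Theorem 4). The factor is bounded on average over rates of missing features, and at every depth in the symmetric sparse block model (Theorem 5).

### 1.2 Practical Significance

**∘ A criterion for using edges in training.** The relevant property of a dataset is the redundancy of its evidence. Homophily, degree and depth enter Result 1 only through $R$.

**∘ A guarantee for frozen encoders.** Theorem 2 applies to any node-wise representation. It therefore also bounds what is lost when a large encoder is tuned without the graph and then frozen.

## 2 Background and Model Formulation

Fix a graph whose nodes have labels $Y_u\in[k]$ and features $X_u$. We predict the label $T=Y_v$ of a node $v$ from the features in a set $B$ of $N$ nodes, normally an ego-graph around $v$. A *task* consists of $B$ and the joint law $\mu$ of $(T,Y_B)$. This law is arbitrary. If the graph is random, we condition on it.

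Except in Section 4.3, the features are independent given the labels, with $X_u\sim W_{Y_u}$. This includes contextual stochastic block models and hidden Markov random fields. Logarithms are natural.

### 2.1 Multi-Layer Perceptrons and Graph Neural Networks

**The MLP.** It is trained on isolated, class-balanced pairs $(x,y)$, with $y$ uniform and $x\sim W_y$. Let $\bar W$ be the law of $x$, let $\eta(x)$ be the posterior vector of $y$, and assume $I_0=I(x;y)>0$.

For an MLP $f$ with values in the simplex, put $\zeta=\mathbb E[\eta\mid f(x)]$. Its excess cross-entropy splits into refinement and calibration errors (DeGroot & Fienberg, 1983):

$$\varepsilon=\mathbb E\,\mathrm{KL}(\eta\|f)=\underbrace{\mathbb E\,\mathrm{KL}(\eta\|\zeta)}_{\varepsilon_{\rm ref}}+\underbrace{\mathbb E\,\mathrm{KL}(\zeta\|f)}_{\varepsilon_{\rm cal}}.$$

We call $f$ *calibrated* if $\varepsilon_{\rm cal}=0$. Its architecture and training algorithm are arbitrary.

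We call the features *regular* if all $\eta_y(x)\ge\alpha>0$ and

$$\sigma^2=\min\Big\{\mathbb E\langle a,\eta\rangle^2:\ \textstyle\sum_y a_y=0,\ \|a\|_\infty=1\Big\}>0.$$

That is, the laws $W_y$ have bounded likelihood ratios and are linearly independent. The constants $c,C$ and those in $\Theta(\cdot)$ depend only on $k,\alpha,\sigma$.

**The best GNN.** Let $U\subseteq B$ retain each node independently with probability $1-\delta$. Define

$$R(\delta)=H(T\mid U,X_U),\qquad S=R'(0)=\sum_{u\in B}I\big(T;X_u\mid X_{B\setminus u}\big).$$

The function $R$ is a nondecreasing polynomial on $[0,1]$, and we set $R(\delta)=R(1)$ for $\delta>1$. No predictor reading $X_B$ has loss below $R(0)$, however it was trained.

### 2.2 Propagational MLP

The smallest loss attainable by propagating the outputs of $f$ is

$$R_f=H\big(T\mid (f(X_u))_{u\in B}\big).$$

The quantities $\zeta,\varepsilon_{\rm ref},R_f$ make sense for any measurable map $f$, such as a hidden layer. Theorems 2, 4 and 5 hold in that generality.

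The natural test-time rule is

$$q_f(t)\ \propto\ \sum_{y\in[k]^B}\mu(t,y)\prod_{u\in B}f_{y_u}(X_u).\tag{1}$$

For Markov labels on a tree, this is belief propagation. For $f=\eta$, it is the Bayes predictor. Thus (1) is an optimal GNN architecture, and PMLP inserts into it an encoder trained without the graph.

A calibrated MLP attains $R_f$ through (1). More generally, if $\mathbb Ef(x)$ is uniform, as it is when the output bias is optimal, then

$$R_f\ \le\ \mathbb E[-\log q_f(T)]\ \le\ R_f+kN\varepsilon_{\rm cal}.\tag{2}$$

Calibration needs no edges, and its sample cost does not depend on the feature dimension (Appendix B.3). By Pinsker's inequality, a cross-entropy within $\gamma$ of $R(0)$ gives a classification error within $\sqrt{2\gamma}$ of optimal.

## 3 Graph-Free Training as Feature Dropout

### 3.1 Linear Propagation

We begin with the model PMLP$_{APP}$ of Yang et al., which outputs $\sum_uA_ug(X_u)$ for fixed propagation weights $A_u$. Under squared loss, the equivalence is an identity.

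**Proposition 1.** *Let each label be uniform on $\{\pm1\}$, with any joint law, and put $s(x)=\mathbb E[y\mid x]$. Let $g$ be a square-integrable MLP whose output scale and bias minimize its squared loss. Set $\delta=\mathbb E(g-s)^2/\mathbb Es^2$, and let $M_u$ be independent Bernoulli$(1-\delta)$ variables. For all weights $A_u$,*

$$\mathbb E\Big(T-\sum_uA_ug(X_u)\Big)^2=\mathbb E\Big(T-\sum_uA_uM_us(X_u)\Big)^2.$$

*Moreover, the minimum of the left side over all encoders is attained by a multiple of $s$.*

**Implications.** In the population, end-to-end training seeks the same encoder as MLP training, up to scale. The MLP's relative excess loss acts exactly as a dropout rate.

### 3.2 Arbitrary Propagation

Nonlinear propagation depends on more than two moments, so we need a finer comparison. For $\pi$ in the interior of the simplex and $\sum_ya_y=0$, let

$$J(\pi,a)=\mathbb E\frac{\langle a,\eta\rangle^2}{\langle\pi,\eta\rangle},\qquad J_f(\pi,a)=\mathbb E\frac{\langle a,\zeta\rangle^2}{\langle\pi,\zeta\rangle}.$$

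Let $\delta^-$ and $\delta^+$ be the infimum and supremum of $1-J_f/J$ over pairs with $J>0$. They lie in $[0,1]$ by Jensen's inequality, and they concern a single isolated node.

**Theorem 2.** *For every MLP and every task,*

$$R(\delta^-)\le R_f\le R(\delta^+).\tag{3}$$

*No larger $\delta^-$ or smaller $\delta^+$ works for all tasks. The rates satisfy the following bounds.*

1. *For regular features, $\delta^+\le 8\varepsilon_{\rm ref}/(\alpha^3\sigma^2)$.*
2. *Let $k=2$ and $\Lambda=\max\{\eta_1/\eta_2,\eta_2/\eta_1\}$. If $\Lambda\le\rho$, then*
$$\rho^{-4}\,\varepsilon_{\rm ref}/I_0\ \le\ \delta^-\ \le\ \delta^+\ \le\ \rho^{4}\,\varepsilon_{\rm ref}/I_0.$$
3. *For $k=2$, arbitrary features and every $\rho>1$,*
$$\delta^+\le\big(4\rho^2\varepsilon_{\rm ref}+2\,\mathbb E[\Lambda\mathbf 1_{\Lambda>\rho}]\big)/I_0.$$

**Implications.** The ratio $\varepsilon_{\rm ref}/I_0$ is the fraction of a node's label information that the MLP discards. In part 2, it matters only up to a constant which information is discarded. For weak features, $\rho$ is near one and the two rates nearly coincide.

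**Remark.** For two fixed Gaussians with a common covariance, all moments of $\Lambda$ are finite. Part 3 then gives $\delta^+\le\varepsilon^{1-o(1)}$ as $\varepsilon\to0$.

## 4 Theoretical Insights on PMLP versus GNN

### 4.1 Label Efficiency of the Two Training Methods

Theorem 2 compares PMLP with a GNN that has learned perfectly. We now let both learn from $m$ labels. We use linearized networks, the finite-dimensional analogue of the kernel regime studied by Yang et al.

Let $\psi(x)\in\mathbb R^d$ be a bounded feature map with linearly independent coordinates. The encoder $f_w$ has logits $\log(f_{w,j}/f_{w,k})=\langle w_j,\psi\rangle$ for $j<k$. Assume $\eta=f_{w^*}$, with $w^*$ interior to a compact parameter set. Both methods minimize empirical cross-entropy.

| Model | Training data | Model in training | Model in testing |
|---|---|---|---|
| PMLP | $m$ independent pairs $(x,y)$ | $f_w$ | $q_{f_w}$ |
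| GNN | $m$ independent copies of $(X_B,T)$ | $q_{f_w}$ | $q_{f_w}$ |

The GNN thus receives a fresh neighborhood with each label. We assume that its model is identifiable, with nonsingular Fisher information.

For each method, $m$ times the excess test loss converges in law. Let $r$ be the mean of this limit for PMLP divided by the mean for the GNN. In this sense, PMLP needs $r$ times as many labels.

**Theorem 3.** *For regular features and every such task,*

$$cS-\frac{CN^2R(0)}{d}\ \le\ r\ \le\ CS+\frac{CN^2R(0)}{d}.$$

*If $k=2$ and $\Lambda\le\rho$, the two coefficients of $S$ can be taken to be $\rho^{-4}/I_0$ and $\rho^4/I_0$.*

**Implications.** For two classes and large $d$, end-to-end training wins if $S>\rho^4I_0$, and PMLP wins if $S<\rho^{-4}I_0$. In the second case, the neighborhood makes each node's features nearly redundant. The GNN's loss then reacts little to the encoder, so it provides little signal for learning it.

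### 4.2 Worst-Case and Typical Behavior

It remains to ask how steep the dropout curve can be.

**Theorem 4.** *For regular features, every MLP and every $N\ge1$,*

$$\sup\,\big(R_f-R(0)\big)=\Theta\big(\min\{1,\ \varepsilon_{\rm ref}\sqrt N\}\big),\qquad \sup S=\Theta(\sqrt N),$$

*where the suprema are over tasks with $|B|=N$.*

Hence, for large $d$, training with message passing saves at most a factor of order $\sqrt N$ in labels, although it sees $N$ times as many feature vectors. The extremal labels form an error-correcting code at its decoding threshold. Other tasks behave much better.

**Theorem 5.**

1. *Take any task. Suppose each node's features are missing independently with probability $\lambda$, for both models. The gap between optimal propagation of $f$ and the best GNN, averaged over $\lambda\in[0,1]$, is at most $\delta^+\log k$.*

2. *Let $k=2$ and let $B$ be a tree rooted at $v$. Let $T$ be uniform, and let each child independently copy its parent's label with probability $(1+\theta)/2$, where $|\theta|<1$. If the law of $\eta_1-\eta_2$ is symmetric about zero, then*
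$$R_f-R(0)\le\frac{2\delta^+}{1-\theta^2}\,I(T;X_B),\qquad S\le\frac{2\log2}{1-\theta^2}.$$

3. *If that tree is a star centered at $v$ with $N\ge2$, then, with or without symmetry,*
$$\max\{S/N,\ R(0)\}\le e^{-(N-2)\theta^2I_0/2}.$$

**Implications.** Part 2 covers the local limit of the symmetric two-class sparse contextual block model, whether homophilous or heterophilous. At every depth and degree, PMLP keeps all but a fraction $2\delta^+/(1-\theta^2)$ of the information available to the best GNN.

Part 3 and Theorem 3 give $r\le CN^2e^{-(N-2)\theta^2I_0/2}$ for every $d$. Here removing message passing from training improves label efficiency exponentially in the degree.

### 4.3 Extension to Dependent Features and Uncalibrated MLPs

A weaker, averaged guarantee holds without conditional independence, bounded likelihood ratios, calibration or a correct label law.

Let $P$ be any joint law of labels and features on $n$ nodes, with every class occurring. Let $W_y$ be the feature law of a uniformly random node, given that its label is $y$. Let $\mu$ be any label law used in (1). Write $P_{\mu,W}$ for the model of Section 2, and put

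$$\kappa=\tfrac1n\mathrm{KL}(P\|P_{\mu,W}).$$

Assume that $\mathbb Ef(x)$ is uniform, so that $Q_y=kf_y\bar W$ are probability measures. Put

$$\tau=\inf_{\pi\ne\pi'}\frac{\mathrm{TV}\big(\sum_y\pi_yQ_y,\sum_y\pi'_yQ_y\big)}{\mathrm{TV}(\pi,\pi')}.$$

**Theorem 6.** *Draw a uniform target node $v$ and a uniform $\lambda\in[0,1]$. Hide the features of each other node independently with probability $\lambda$. The expected total variation distance between (1), applied to all visible nodes, and the true posterior of $Y_v$ given their features is at most $5\sqrt{k\varepsilon+\kappa}/\tau$.*

## 5 Related Works

**Connection between MLP and GNN.** Propagating the predictions of a node-wise model appears in Klicpera et al. (2019) and Huang et al. (2021). Yang et al. (2023) studied it across architectures, and Han et al. (2023) used MLP weights to initialize GNNs. Jia et al. (2021) train an architecture of the form (1) end to end. We know of no earlier characterization of the gap between PMLP and GNN that holds for all graphs and label laws.

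**Optimal Message Passing and Estimation.** Baranwal et al. (2023) derive locally optimal classifiers for sparse contextual block models in terms of the true feature densities. Baranwal (2026) studies the value of depth in that model. Our question concerns the error from learning the encoder.

Wainwright (2006) studies the stability of marginals under parameter error, with model-dependent Lipschitz constants. Efron (1975) showed that discriminative training loses efficiency as classes separate, and Liang & Jordan (2008) compare composite likelihoods. The exponential advantage in Section 4.2 is an effect of Efron's type. Theorem 3 identifies the quantity that governs it on a general graph.

**Comparison of Channels.** Our main tool is the less-noisy order of Körner & Marton (1977). Its concavity and $\chi^2$ characterizations are due to van Dijk (1997) and Makur & Polyanskiy (2018). Polyanskiy & Wu (2017) use its tensorization to compare networks with erasure channels, and Hirche et al. (2022) study relative contraction coefficients.

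Lemma 7 below is therefore known, and (3) follows from this theory once a learned encoder is compared with its own input under erasure. Our contributions are that comparison, its control by the training loss, and the efficiency and accumulation laws.

We also use standard random binning and leftover hashing, and the stringy tree lemma of Evans et al. (2000) in the form given by Yu & Polyanskiy (2022). Theorem 6 combines the area-theorem argument of Ashikhmin et al. (2004) with channel inversion as in Weissman et al. (2005).

## 6 More Discussions and Conclusion

**When does PMLP fail?** The analysis separates three causes.

- **A steep dropout curve.** In the setting of Theorem 2(2), no propagation rule can then repair an imperfect MLP.
- **Miscalibration.** Our nodewise bound (2) charges it a factor $N$, compared with $\sqrt N$ for lost information.
- **Features that describe other nodes.** Suppose two nodes have independent labels, and each node's feature is the other's label. The best MLP is constant, while a GNN is perfect.

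**Current Limitations and Outlooks.** The upper bounds concern linear propagation of outputs and the optimal rule (1). They do not cover averaging inserted between hidden ReLU layers. Rule (1) treats the label law as part of the architecture and can be expensive on graphs with cycles. Theorem 3 is asymptotic and assumes a correctly specified encoder. For three or more classes, $\delta^-$ can vanish, since a task may not involve the classes on which the MLP errs. We do not know whether Theorem 5(2) needs symmetric features. We report no experiments.

**Conclusion.** When features are independent given the labels, the cost of an encoder trained without the graph is bounded by the cost of hiding a few nodes' features. For two classes with bounded likelihood ratios, the two costs are equivalent. The slope of the dropout curve determines whether end-to-end training is more or less label-efficient.

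## A Proof for Proposition 1

Optimality of the bias and scale gives $\mathbb Eg=0$ and $\mathbb Eg^2=\mathbb E[gy]=\mathbb E[gs]=:\omega$. Hence $\mathbb E[g\mid y]=\omega y$ and $\omega=(1-\delta)\mathbb Es^2$.

The variable $M_us(X_u)$ also has conditional mean $\omega Y_u$ and second moment $\omega$. By conditional independence, both sides of the identity equal

$$1-2\omega\sum_uA_u\mathbb E[TY_u]+\omega^2\sum_{u\ne u'}A_uA_{u'}\mathbb E[Y_uY_{u'}]+\omega\sum_uA_u^2.$$

Now write any square-integrable encoder as $\beta_0+\beta s+e$, with $e$ orthogonal to $1$ and $s$. Then $\mathbb E[e\mid y]=0$. Its propagated loss exceeds that of $\beta s$ by $(\beta_0\sum_uA_u)^2+\mathbb Ee^2\sum_uA_u^2\ge0$. ∎

## B Proof for Theorem 2

### B.1 The Comparison

For a channel $A=(A_y)_{y\in[k]}$, let $I_A(\pi)$ be the mutual information between input and output when the input has law $\pi$.

**Lemma 7.** *Suppose $I_{A_u}-I_{A'_u}$ is concave on the simplex for each $u$. For every law of $(T,Y_B)$, observing the labels independently through the channels $A_u$ leaves no more entropy about $T$ than observing them through the $A'_u$.*

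*Proof.* Replace one channel at a time, and condition on all other observations. Let $\pi_T$ be the law of $Y_u$ given these observations and $T$, and let $\bar\pi$ be its average over $T$. The observation at $u$ depends on everything else only through $Y_u$. Its information about $T$ is therefore

$$I_{A_u}(\bar\pi)-\mathbb E\,I_{A_u}(\pi_T).\tag{4}$$

By Jensen's inequality, this is at least the same expression for $A'_u$. ∎

Since $dW_y/d\bar W=k\eta_y$,

$$I_W(\pi)=\sum_y\pi_y\mathrm{KL}(W_y\|\bar W)-\mathbb E\big[k\langle\pi,\eta\rangle\log(k\langle\pi,\eta\rangle)\big].$$

This function is continuous on the simplex, with second derivative $-kJ(\pi,a)$ in direction $a$. For the channel $y\mapsto f(x)$, the second derivative is $-kJ_f$. For $W$ with dropout $\delta$, it is $-(1-\delta)kJ$. We have

$$(1-\delta^+)J\le J_f\le(1-\delta^-)J,$$

so two applications of Lemma 7 prove (3).

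For optimality, let $B=\{u\}$ with $u\ne v$. Let $T$ be uniform on two classes, and give $Y_u$ the conditional laws $\pi\pm ta$. By (4), as $t\to0$,

$$R_f-R(\delta)=\tfrac12kt^2\big((1-\delta)J-J_f\big)+o(t^2).$$

A suitable $(\pi,a)$ makes this positive if $\delta<\delta^+$, and negative if $\delta>\delta^-$.

### B.2 Bounds on the Rates

**Part 1.** Normalize $\|a\|_\infty=1$ and put $\beta=\langle a,\zeta\rangle/\langle\pi,\zeta\rangle$. Then $\langle a-\beta\pi,\zeta\rangle=0$. Expanding the square conditionally on $f(x)$ gives

$$J-J_f=\mathbb E\frac{\langle a-\beta\pi,\eta-\zeta\rangle^2}{\langle\pi,\eta\rangle}.$$

Here $\|a-\beta\pi\|_\infty\le2/\alpha$ and $\langle\pi,\eta\rangle\ge\alpha$. Pinsker's inequality gives $\mathbb E\|\eta-\zeta\|_1^2\le2\varepsilon_{\rm ref}$. Thus $J-J_f\le8\varepsilon_{\rm ref}/\alpha^3$, while $J\ge\sigma^2$.

**Part 2.** Put $s=\eta_1-\eta_2$, $\bar s=\zeta_1-\zeta_2$, $\xi=\pi_1-\pi_2$ and $b=(\rho-1)/(\rho+1)$. Then $\mathbb Es=0$ and $|s|\le b$. Define

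$$\phi(s)=\frac{s^2}{1+\xi s},\qquad \chi(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s).$$

We have

$$1-\frac{J_f}{J}=\frac{\mathbb E\phi(s)-\mathbb E\phi(\bar s)}{\mathbb E\phi(s)-\phi(0)},\qquad \frac{\varepsilon_{\rm ref}}{I_0}=\frac{\mathbb E\chi(s)-\mathbb E\chi(\bar s)}{\mathbb E\chi(s)-\chi(0)}.$$

All four differences are Jensen gaps. Moreover, $\phi''=2/(1+\xi s)^3$ and $\chi''=1/(1-s^2)$. On $[-b,b]$,

$$\frac{2(1-b^2)}{(1+b)^3}\ \le\ \frac{\phi''}{\chi''}\ \le\ \frac2{(1-b)^3}.$$

The same bounds therefore compare corresponding Jensen gaps. Their quotient is $\rho^3/(1-b^2)\le\rho^4$, which proves part 2.

**Part 3.** Split $\phi=\phi_1+\phi_2$, where both parts vanish to first order at zero and $\phi_1''=\phi''\mathbf 1_{|s|\le b}$. Then $\phi_1''\le2\rho^2\chi''$, so the Jensen gap of $\phi_1$ is at most $2\rho^2\varepsilon_{\rm ref}$.

Also $0\le\phi_2(s)\le\phi(s)\mathbf 1_{|s|>b}\le\Lambda\mathbf 1_{\Lambda>\rho}$, so the gap of $\phi_2$ is at most $\mathbb E[\Lambda\mathbf 1_{\Lambda>\rho}]$. Finally, $\chi(s)\le s^2$ gives $\mathbb E\phi(s)\ge\mathbb Es^2/2\ge I_0/2$. ∎

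### B.3 Calibration

Let $P_y$ be the law of $z=f(x)$ in class $y$. Let $Q_y$ be any laws for $z$ whose densities are proportional, as $y$ varies, to $f_y$. Then (1) is the posterior under $\mu$ and the $Q_y$. The chain rule gives

$$0\le\mathbb E[-\log q_f(T)]-R_f\le\sum_u\mathbb E\,\mathrm{KL}(P_{Y_u}\|Q_{Y_u}).\tag{5}$$

If $\mathbb Ef$ is uniform, take $Q_y$ with density $kf_y$ relative to the law of $z$. Then $\sum_y\mathrm{KL}(P_y\|Q_y)=k\varepsilon_{\rm cal}$, proving (2).

To recalibrate an arbitrary MLP with regular features, round its output to a grid of mesh $h$ with $K$ cells. Conditional expectation minimizes squared error, so the refinement error of the rounded output is at most

$$\alpha^{-1}\mathbb E\big\|\eta-\mathbb E[\eta\mid\text{cell}]\big\|_2^2\le C(\varepsilon+h^2).$$

Estimate each class's cell probabilities from $m'$ held-out nodes by the add-one rule, whose expected KL risk is at most $K/m'$. Use these estimates in (1). By (5) and Theorem 2, the expected loss is at most $R(C\varepsilon+Ch^2)+NK/m'$.

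## C Proof for Theorem 3

Let $F_{\rm mlp}$ and $F_{\rm gnn}$ be the Fisher informations of the two training problems. Both estimators maximize a smooth, identifiable likelihood over a compact set. Hence $\sqrt m(\hat w-w^*)$ is asymptotically centered normal, with the corresponding inverse Fisher information as covariance (van der Vaart, 1998, Chapter 5).

The excess test loss of $w$ is $\frac12(w-w^*)^\top F_{\rm gnn}(w-w^*)+o(\|w-w^*\|^2)$. Therefore

$$r=\frac{\operatorname{tr}(MF_{\rm gnn})}{(k-1)d},\qquad M=F_{\rm mlp}^{-1}.$$

This trace is invariant under invertible linear changes of $\psi$, so assume $\mathbb E\psi\psi^\top=\mathrm{Id}$. We have $F_{\rm mlp}=\mathbb E[\Sigma(x)\otimes\psi\psi^\top]$, where $\Sigma(x)$ is the conditional covariance of the first $k-1$ class indicators. Its eigenvalues lie in $[\alpha^2,1]$. Those of $M$ thus lie in $[1,\alpha^{-2}]$.

Differentiating (1) shows that the GNN's score is $\sum_ug_u\otimes\psi(X_u)$, where

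$$g_{u,j}=P(Y_u=j\mid T,X_B)-P(Y_u=j\mid X_B),\qquad j<k.$$

Consequently $\operatorname{tr}(MF_{\rm gnn})=\sum_{u,u'}E_{uu'}$, with

$$E_{uu'}=\mathbb E\big[(g_u\otimes\psi(X_u))^\top M\,(g_{u'}\otimes\psi(X_{u'}))\big].$$

We show that the diagonal terms sum to $\Theta(dS)$, and that each other term is $O(R(0))$ regardless of $d$.

**Diagonal terms.** Let $\pi_T$ be the law of $Y_u$ given $(T,X_{B\setminus u})$, and $\bar\pi$ its law given $X_{B\setminus u}$. The Bayes update $\pi\mapsto(\pi_y\eta_y/\langle\pi,\eta\rangle)_y$ and its inverse are Lipschitz on the simplex, uniformly over $\eta\ge\alpha$. Hence $\|g_u\|=\Theta(\|\pi_T-\bar\pi\|)$.

Given $(T,X_{B\setminus u})$, the feature $X_u$ has density between $k\alpha$ and $k$ relative to $\bar W$. Since $\mathbb E\|\psi\|^2=d$,

$$E_{uu}=\Theta\big(d\,\mathbb E\|\pi_T-\bar\pi\|^2\big).$$

Regularity gives $J(\pi,a)=\Theta(\|a\|^2)$. By (4) and Taylor's theorem,

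$$I(T;X_u\mid X_{B\setminus u})=\Theta\big(\mathbb E\|\pi_T-\bar\pi\|^2\big).$$

Summing over $u$ gives $\sum_uE_{uu}=\Theta(dS)$.

**Off-diagonal terms.** Fix $u\ne u'$ and classes $j,j'<k$. Condition on all features other than $X_u,X_{u'}$. Let $\ell,\ell'$ be the logit vectors of these two features, which lie in a cube determined by $\alpha$.

The following are smooth functions of $(\ell,\ell')\in\mathbb R^{2k-2}$:

- the conditional density $D$ of $(X_u,X_{u'})$ relative to $\bar W\otimes\bar W$;
- the posterior $q_t=P(T=t\mid X_B)$, for $t$ in the support of $T$;
- the probabilities $a_t=P(Y_u=j\mid T=t,X_B)$ and $a'_t=P(Y_{u'}=j'\mid T=t,X_B)$.

The contribution of $(j,j')$ to $E_{uu'}$ is the average, over the conditioned features, of

$$\mathbb E_{x,x'\sim\bar W}\big[G(\ell(x),\ell(x'))\,\psi(x)^\top M_{jj'}\psi(x')\big],\qquad G=D\sum_{t<t'}q_tq_{t'}(a_t-a_{t'})(a'_t-a'_{t'}).\tag{6}$$

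Here $x,x'$ are independent, and $M_{jj'}$ is a $d\times d$ block of $M$.

Every derivative of positive order of $\log D$, $\log q_t$, $a_t$ or $a'_t$ is a cumulant of indicators, or a difference of two such cumulants. It is bounded in terms of its order alone. So, on a slightly larger cube, $G$ and its derivatives up to order $2k$ are at most $C\Gamma$ in absolute value, where

$$\Gamma=\min_{\rm cube}D\sum_{t<t'}q_tq_{t'}\ \le\ \mathbb E\big[H(q)\mid X_{B\setminus\{u,u'\}}\big].$$

Multiply $G$ by a fixed smooth cutoff equal to one on the original cube, and expand in a Fourier series. The derivative bounds show that the absolute values of the coefficients sum to at most $C\Gamma$.

Each Fourier mode factors as $e(\ell)e'(\ell')$ with $|e|=|e'|=1$. By Bessel's inequality, the vectors $\mathbb E[e\psi]$ and $\mathbb E[e'\psi]$ have norm at most one. Each mode therefore contributes at most $\|M\|\le\alpha^{-2}$ to (6). Since $\mathbb E\Gamma\le R(0)$, we obtain $|E_{uu'}|\le CR(0)$. This proves the first claim.

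**Two classes.** Use $s,b$ from Appendix B.2. Let $\xi_T$ and $\bar\xi$ be the differences between the two coordinates of $\pi_T$ and $\bar\pi$, and put $V=\mathbb E(\xi_T-\bar\xi)^2$. Bayes' rule gives

$$g_u=\frac{(\xi_T-\bar\xi)(1-s^2)}{2(1+\xi_Ts)(1+\bar\xi s)}.$$

The conditional density of $X_u$ is $1+\xi_Ts$, and $\mathbb E\big[\frac{1-s^2}4\psi^\top M\psi\big]=d$. Hence

$$\frac{1-b^2}{(1+b)^3}\,dV\le E_{uu}\le\frac{dV}{(1-b)^3}.$$

The second derivative of $I_W$ in $\xi$ is $-\mathbb E[s^2/(1+\xi s)]$, and $(1-b^2)I_0\le\mathbb Es^2/2\le I_0$. So (4) gives

$$(1-b)I_0V\le I(T;X_u\mid X_{B\setminus u})\le\frac{I_0V}{1-b}.$$

Combining these bounds and summing yields $\rho^{-4}S/I_0\le d^{-1}\sum_uE_{uu}\le\rho^4S/I_0$. ∎

## D Proof for Theorem 4

### D.1 Upper Bound

Replace each hidden feature by a fresh sample from $\bar W$, and forget which features were replaced. Let $H_\delta$ be the resulting conditional entropy of $T$. Then $R(\delta)\le H_\delta$ and $R(0)=H_0$.

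A feature of class $y$ now has density $(1-\delta)k\eta_y+\delta$ relative to $\bar W$. The logarithmic derivative in $\delta$ has mean zero and absolute value at most $1/\alpha$. By conditional independence, the sum $Z$ of these derivatives over $B$ satisfies $\mathbb EZ^2\le N/\alpha^2$.

Let $P_\delta$ denote the resulting law. Since $\mathbb E[\partial_\delta\log P_\delta(T\mid X_B)]=0$,

$$\frac{dH_\delta}{d\delta}=-\mathbb E\big[Z\log P_\delta(T\mid X_B)\big]\le\frac{\sqrt{kN}}\alpha.$$

We used Cauchy–Schwarz and $q\log^2q\le1$ on $[0,1]$. Thus $R(\delta)-R(0)\le\delta\sqrt{kN}/\alpha$, which bounds $S$. Theorem 2(1), together with $R_f\le\log k$, bounds the gap.

### D.2 A Task with a Steep Dropout Curve

Take any two classes, and let $I_0$ now denote the information in that balanced two-class problem. Regularity gives $I_0\ge c$, and the two-class posteriors lie in $[\alpha,1-\alpha]$. We claim that, for every $N$ and $\delta\in(0,1]$, some task on these classes with $v\in B$ has

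$$R(\delta)-R(0)\ge c\min\{1,\delta\sqrt N\}.\tag{7}$$

Adding nodes with independent labels changes nothing, so it suffices to use at most $N$ nodes. For bounded $N$, take $B=\{v\}$ and $T$ uniform, which gives $R(\delta)-R(0)=\delta I_0$. Now let $n=N-1$ be large.

**Construction.** Let $Y$ be uniform on $\{0,1\}^n$. For a large constant $K$, put

$$j=\Big\lceil\frac{n(\log2-I_0)+(K+1)\sqrt n}{\log2}\Big\rceil,\qquad \delta_1=\frac{2K+4}{I_0\sqrt n}\le\frac12.$$

Choose a uniformly random function from $\{0,1\}^n$ to $\{0,1\}^{j+1}$. Reveal the function and the first $j$ bits of its value at $Y$. Let the last bit be the label $T$ of one more node $v$. For now, the feature of $v$ is never hidden.

Let $O_\lambda$ be the features of the other $n$ nodes after dropout at rate $\lambda$. The variable $\iota_\lambda=-\log P(Y\mid O_\lambda)$ is a sum of $n$ independent terms in $[0,\log(1/\alpha)]$. Its mean is $n(\log2-I_0)+\lambda nI_0$. It deviates from this mean by $K\sqrt n$ with probability at most $C/K^2$.

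**Without dropout, $T$ can be decoded.** The list $\{y:P(y\mid O_0)\ge e^{\sqrt n}2^{-j}\}$ has at most $2^je^{-\sqrt n}$ members. It contains $Y$ except with probability $C/K^2$. Another member shares the $j$ revealed bits with probability at most $e^{-\sqrt n}$. So $T$ can be predicted with error at most $C/K^2+e^{-\sqrt n}$.

**At rate $\delta_1$, it cannot.** Let

$$\mathcal A=\{y:P(y\mid O_{\delta_1})\le e^{-\sqrt n}2^{-j-1}\}.$$

Then $P(Y\notin\mathcal A)\le C/K^2$. Given $O_{\delta_1}$, the mass of $\mathcal A$ sent to a fixed function value has variance at most $e^{-\sqrt n}4^{-j-1}$. Summing standard deviations over the $2^{j+1}$ values shows that the value at $Y$ is, on average, within total variation $C/K^2+e^{-\sqrt n/2}$ of uniform, given $O_{\delta_1}$ and the function.

If the value were exactly uniform, only $X_v$ would carry information about $T$, and every predictor would err with probability at least $\alpha$. The actual error is therefore at least $\alpha-C/K^2-e^{-\sqrt n/2}$.

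Conditional entropy is at least the Bayes error, and at most its binary entropy. Taking $K$ and then $n$ large, the conditional entropy of $T$ rises by at least $\alpha/2$ between rates $0$ and $\delta_1$.

**Selecting one task.** Apply dropout at rate $\delta$ in $L=\lceil2\delta_1/\delta\rceil$ successive rounds. Since $(1-\delta)^L\le1-\delta_1$, some round raises the entropy by at least

$$\frac{\alpha}{2L}\ge c\min\{1,\delta\sqrt N\}.$$

This increase is an average over the random function, the revealed bits and the nodes surviving earlier rounds. Fix a choice attaining at least the average. Let $B$ consist of those nodes and $v$, with the resulting conditional label law. Allowing $X_v$ to be hidden only increases $R(\delta)$. This proves (7).

### D.3 Completing the Lower Bounds

For fixed $N$, we have $R(\delta)-R(0)=S\delta+O_N(\delta^2)$ uniformly over tasks. Letting $\delta\to0$ in (7) gives $\sup S\ge c\sqrt N$.

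For the gap, let $\varepsilon^{(i)}$ be the refinement error of $f$ in the two-class problem $\{i,k\}$. Its posterior is $p_i=\eta_i/(\eta_i+\eta_k)$. Let $\bar p_i$ be the conditional mean of $p_i$ given $f(x)$ in that problem. The feature law there has density at least $k\alpha$ relative to $\bar W$, so Pinsker's inequality gives $\mathbb E(p_i-\bar p_i)^2\le C\varepsilon^{(i)}$.

The vector $\eta$ is a Lipschitz function of $(p_i)_{i<k}\in[\alpha,1-\alpha]^{k-1}$, and $\zeta$ is its best mean-square approximation by a function of $f(x)$. Hence

$$\varepsilon_{\rm ref}\le\alpha^{-1}\mathbb E\|\eta-\zeta\|_2^2\le C\sum_{i<k}\varepsilon^{(i)}.$$

Some pair thus has $\varepsilon^{(i)}\ge c\varepsilon_{\rm ref}$. For that pair, Theorem 2(2) gives $\delta^-\ge c\varepsilon_{\rm ref}$. Apply (7) with $\delta=\delta^-$, followed by (3). The case $\varepsilon_{\rm ref}=0$ is immediate. ∎

## E Proof for Theorem 5

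**Part 1.** Write $\delta=\delta^+$, and assume $\delta<1$, since otherwise the claim is trivial. Applying Theorem 2 to each set of available nodes bounds the gap at rate $\lambda$ by $R(\lambda+\delta-\lambda\delta)-R(\lambda)$. Its integral over $\lambda$ is

$$\frac{\delta}{1-\delta}\int_\delta^1R-\int_0^\delta R\ \le\ \delta\big(R(1)-R(0)\big)\ \le\ \delta\log k.$$

**Part 2.** For a binary-input channel $A$, let $A^{(t)}$ flip the input with probability $(1-t)/2$ and then apply $A$. Write $A\succeq A'$ if $A'$ can be simulated from the output of $A$. Call $A$ symmetric if, under a uniform input, the difference $s$ of its two posterior probabilities has a symmetric law. Products and flips preserve symmetry.

The stringy tree lemma (Evans et al., 2000; Yu & Polyanskiy, 2022, Theorem 8) states that symmetric channels with a common input satisfy

$$A_1^{(t)}\otimes\cdots\otimes A_l^{(t)}\ \succeq\ (A_1\otimes\cdots\otimes A_l)^{(t)}.$$

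Let $C_u$ be the channel from $Y_u$ to the features of its subtree, and $\tilde C_u$ the same channel with dropout $\delta$. Thus $C_u$ is the product of $W$ and the channels $C_{u'}^{(\theta)}$ of the children $u'$ of $u$.

Filling a hidden feature with a sample from $\bar W$ simulates $W^{(1-\delta)}$. Since flips commute, induction from the leaves and the lemma give

$$\tilde C_u\succeq C_u^{(1-\delta)}.$$

Now let $u$ be a child of the root and put $A=C_u^{(\theta)}$. Its posterior difference satisfies $|s|\le|\theta|$. By symmetry, its function $J$ is proportional to $\mathbb E[s^2/(1-\xi^2s^2)]$. Passing to $A^{(1-\delta)}$ replaces $s$ by $(1-\delta)s$, which multiplies the integrand by

$$1-\frac{1-(1-\delta)^2}{1-(1-\delta)^2\xi^2s^2}\ \ge\ 1-\delta',\qquad \delta'=\frac{2\delta}{1-\theta^2}.$$

We may assume $\delta'<1$. Group the observations into blocks $O_1,O_2,\dots$, consisting of the root's feature and the subtrees of its children. By Lemma 7, dropping nodes at rate $\delta$ is no worse than dropping entire blocks at rate $\delta'$.

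The blocks are independent given $T$, so conditioning on more blocks reduces the information supplied by any other block. By the chain rule, the retained blocks carry information at least

$$(1-\delta')\sum_iI(T;O_i\mid O_1,\dots,O_{i-1})=(1-\delta')I(T;X_B).$$

Thus $R(\delta)-R(0)\le\delta'I(T;X_B)$. Taking $\delta=\delta^+$ and letting $\delta\to0$ give the two claims.

**Part 3.** Given $T$, a leaf's feature has density $1\pm\theta s$ relative to $\bar W$, where $s=\eta_1-\eta_2$. Its Bhattacharyya coefficient is $\mathbb E\sqrt{1-\theta^2s^2}\le e^{-\theta^2I_0/2}$.

These coefficients multiply over leaves, and the binary entropy of $q$ is at most $2\sqrt{q(1-q)}$. So any $N-2$ leaves leave entropy at most $e^{-(N-2)\theta^2I_0/2}$ about $T$. This bounds $R(0)$ and each of the $N$ terms of $S$. ∎

## F Proof for Theorem 6

Let $Q$ be the law with labels drawn from $\mu$ and conditionally independent features drawn from the $Q_y$. Rule (1) is its posterior. Since $\sum_y\mathrm{KL}(W_y\|Q_y)=k\varepsilon$,

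$$\tfrac1n\mathrm{KL}(P\|Q)\le K:=\kappa+k\varepsilon.$$

Assume $K<\infty$ and $\tau>0$, since otherwise there is nothing to prove.

Give the nodes independent uniform arrival times, and let $O$ record the nodes arriving before $v$ together with their features. This is exactly the random visibility pattern of the theorem. The chain rule along the arrival order gives

$$\mathbb E\,\mathrm{KL}\big(P(X_v\mid O)\,\|\,Q(X_v\mid O)\big)\le K.$$

Applying it conditionally on all labels, and then using convexity of KL, gives

$$\mathbb E\,\mathrm{KL}\big(P(X_v\mid Y_v,O)\,\|\,Q_{Y_v}\big)\le K.$$

Put $e=\sqrt{K/2}$, $\pi=P(Y_v\mid O)$ and $\pi'=Q(Y_v\mid O)$. By Pinsker's inequality, $P(Y_v,X_v\mid O)$ is within expected total variation $e$ of the joint law $\pi_yQ_y(dx)$. Also, $P(X_v\mid O)$ is within $e$ of $\sum_y\pi'_yQ_y$.

The two mixtures $\sum_y\pi_yQ_y$ and $\sum_y\pi'_yQ_y$ are therefore within $2e$. Hence $\mathbb E\,\mathrm{TV}(\pi,\pi')\le2e/\tau$, and

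$$\mathbb E\,\mathrm{TV}\big(P(Y_v,X_v\mid O),\,Q(Y_v,X_v\mid O)\big)\le e+2e/\tau\le3e/\tau.$$

Conditioning on $X_v$ at most doubles the expected total variation. The error is thus at most $6e/\tau\le5\sqrt K/\tau$. ∎
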